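# Imposing Side Information Exactly on Polynomial Vector Fields

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ahmadi and El Khadir asked which combinations of side information can be imposed exactly on polynomial vector fields without losing the power to approximate every continuously differentiable field that satisfies them. We show that an algorithm answers this question, in every dimension, for side information that does not involve derivatives. It also identifies the approximable fields and builds semidefinite programs that reach them with no constraint violation. Adding monotonicity, gradient or Hamiltonian constraints makes the question undecidable. The positive results come from a general theorem: one can decide whether a semialgebraic family of closed convex sets over a compact base has a polynomial selection, with no degree bound and no strict feasibility assumption. Its proof rests on a local–global principle for convex cones over real function fields.

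## 1. Motivation and problem formulation

A learned model of a dynamical system $\dot x=f(x)$ often has to obey facts known before any data is collected. Concentrations stay nonnegative, a certain state is at rest, the equations have a symmetry. Ahmadi and El Khadir [3] call such facts *side information* and impose them on polynomial vector fields by semidefinite programming.

They prove that on a compact set $\Omega\subset\mathbb R^n$, every $C^1$ field is approximated by polynomial fields that violate its side information by an arbitrarily small amount. Yet a small violation can destroy an equilibrium or an invariant set. In their concluding section they ask for which combinations of side information the violation can be removed.

**Definition 1.** Let $S$ be a list of side information. A field that satisfies $S$ is *approximable* if it is a uniform limit on $\Omega$ of polynomial fields that satisfy $S$. The list is *exactly imposable* if every field that is $C^1$ near $\Omega$ and satisfies $S$ is approximable.

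By [3, Section 5.1], uniform approximation is equivalent to approximation of trajectories and their velocities over a finite horizon. The following example, familiar from the theory of separation of semialgebraic sets, shows what can go wrong.

**Example 1.** Let $\Omega=[-1,1]^2$. Suppose $f_1\le0$ on the third quadrant and $f_1\ge0$ on the other three, as for $f_1=\max(x_1,0)^2$. A nonzero polynomial has the form $x_2^k\,(a(x_1)+x_2b(x))$ with $a\neq0$. Changing sign across the negative $x_1$-axis forces $k$ to be odd. Keeping the sign across the positive $x_1$-axis forces $k$ to be even. Hence zero is the only admissible polynomial.

With several coupled components, such obstructions can lie on any subvariety and at any order of vanishing. Trying higher and higher degrees never confirms that one is present.

### 1.1. Outline and contributions of the paper

Section 2 recalls the types of side information, and Section 3 states the three main results.

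- Theorem 1 decides whether a convex semialgebraic constraint $p(x)\in K(x)$ has a polynomial solution. It turns every solvable instance into a strictly feasible one and computes the closure of the set of solutions.
- Theorem 2 answers the question of [3] for all combinations of interpolation, sign and invariance constraints with symmetry under a finite group.
- Theorem 3 shows that none of the remaining types of side information in [3] can be added to this list.

Section 4 proves the local–global principle and solves convex constraints over function fields. Section 5 passes to polynomials and proves Theorems 1 and 2. Section 6 proves Theorem 3, and Section 7 lists open questions.

### 1.2. Related work

Exact approximation is proved in [3] for one constraint at a time, under nondegeneracy assumptions. That paper also discusses constraints on disjoint regions and gives a counterexample with two constraints. Polynomial solutions of parameter-dependent matrix inequalities are known to exist under strict feasibility [4, 5]. Existence of *smooth* selections is characterized by Jiang, Luli and O'Neill [15].

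The closest earlier result is due to Acquistapace, Andradas and Broglia [1], who showed that separability of two semialgebraic sets by a polynomial is decidable. Their problem has one unknown polynomial subject to sign conditions. We allow any number of unknowns, coupled by arbitrary convex constraints, and we know of no earlier decision procedure in this generality. As in [1], we solve a generic problem first and then descend to subvarieties.

Our local–global principle is modeled on the Bröcker–Prestel principle for quadratic forms [19]. Valuations are used to decide the Archimedean property in [9, 22]. Approximating a valuation by simpler ones with the help of the Ax–Kochen–Ershov theorem is an idea of Kuhlmann and Prestel [17]. Section 5 is a polynomial analogue of facial reduction [7], and the use of a submodule to restore strict positivity appears in [8]. The encoding of Diophantine equations by Euler operators in Section 6 goes back to Adler [2].

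## 2. Side information

Let $\mathbb R_0$ be the field of real algebraic numbers and let $A=\mathbb R_0[x_1,\dots,x_n]$. All input data have coefficients in $\mathbb R_0$, while approximating polynomials may have arbitrary real coefficients. The set $\Omega$ and its subsets below are compact and semialgebraic. The types of side information in [3] are as follows.

- **Interp.** $f$ takes prescribed values at finitely many points.
- **Sym.** $f(\sigma(g)x)=\rho(g)f(x)$ for $x\in\Omega$ and $g\in G$. Here $\sigma,\rho$ are linear representations of a finite group $G$, and $\sigma$ preserves $\Omega$.
- **Pos.** Each $f_i$ is nonnegative on one given set and nonpositive on another.
- **Inv.** For given sets $X=\{h_1\ge0,\dots,h_s\ge0\}\subseteq\Omega$ with polynomial $h_j$, one has $\langle f,\nabla h_j\rangle\ge0$ on $X\cap\{h_j=0\}$.
- **Mon.** Each $\partial f_i/\partial x_j$ is nonnegative on one given set and nonpositive on another.
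- **Grad** and **Ham.** $f$ is a gradient field, respectively a Hamiltonian field, on $\Omega$.

A *convex constraint* is a family of closed convex sets $K(x)\subseteq\mathbb R^m$, $x\in\Omega$, with semialgebraic graph. A *selection* of $K$ is a map $f$ with $f(x)\in K(x)$ for all $x\in\Omega$.

Any combination of **Interp**, **Pos** and **Inv** is a convex constraint. So is a linear matrix inequality with coefficients polynomial in $x$, or the requirement that a given polynomial be nonincreasing along trajectories. We call a list *derivative-free* if it consists of a convex constraint and one **Sym** constraint, where the group may be trivial.

## 3. Approximation results

**Theorem 1.** *There is an algorithm that decides whether a convex constraint $K$ has a polynomial selection. If it has one, the algorithm returns $p_0\in A^m$, $B\in A^{m\times r}$ and a convex constraint $K^*$ such that:*

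1. *every polynomial selection of $K$ equals $p_0+Bq$ for a polynomial map $q$;*
2. *$p_0(x)+B(x)y\in K(x)$ for all $x\in\Omega$ and $y\in[-1,1]^r$;*
3. *a continuous map is a uniform limit of polynomial selections of $K$ if and only if it is a selection of $K^*$.*

Convexity cannot be dropped, because solvability of polynomial equations in $\mathbb R[x_1]$ is undecidable [12].

**Theorem 2.** *Given a derivative-free list $S$, an algorithm can do the following.*

1. *Compute a convex constraint $K^*$ such that a continuous field satisfying $S$ is approximable if and only if it is a selection of $K^*$.*
2. *Decide whether $S$ is exactly imposable.*
3. *Construct sets $\mathcal F_1\subseteq\mathcal F_2\subseteq\cdots$ of polynomial fields that satisfy $S$ exactly and whose union is dense among approximable fields. Each $\mathcal F_d$ is an affine image of the feasible set of a semidefinite program.*

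**Theorem 3.** *For each of the pairs $(\mathbf{Pos},\mathbf{Grad})$, $(\mathbf{Pos},\mathbf{Ham})$ and $(\mathbf{Inv},\mathbf{Mon})$, there are a dimension $n$ and a box $\Omega\subset\mathbb R^n$ for which exact imposability of lists using only these two types is undecidable.*

## 4. Convex cones over function fields

All fields in this section contain $\mathbb R_0$, and all valuations are trivial on it. We write $|y|$ for the $\ell_1$ norm.

**Definition 2.** A *cone over a field $F$* is a quantifier-free formula $C(y_1,\dots,y_m)$ in the language of ordered rings, with parameters in $F$, that defines a convex cone containing $0$ over every real closed extension of $F$.

For a field $E\supseteq F$, let $C[E]$ be the set of $q\in E^m$ that satisfy $C$ in every ordering of $E$. We call these vectors *solutions*. The cone is *full over $E$* if $C[E]$ spans $E^m$.

Solutions remain solutions in larger fields. They are closed under addition and under multiplication by squares, so their span is $C[E]-C[E]$.

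Let $F$ be finitely generated over $\mathbb R_0$, of transcendence degree $d$. A valuation of $F$ is *divisorial* if it is the order of vanishing along a prime element $t$ of a finitely generated $\mathbb R_0$-algebra with fraction field $F$. Its residue field is finitely generated of transcendence degree $d-1$. Its extensions to finite extensions of $F$ are again divisorial.

**Theorem 4.** *If a cone over $F$ is full over every real closure of $F$, and over the henselization of $F$ at every divisorial valuation, then it is full over $F$.*

**Theorem 5.** *Given $F$ and a cone $C$ over $F$, one can compute the span of $C[F]$.*

The proofs use the following standard facts.

- **(F1)** The orderings of a field form a compact space in which quantifier-free conditions define sets that are open and closed. Let $F=\operatorname{Frac}(A/\mathfrak p)$. A quantifier-free condition over $\mathbb R_0$ holds for $x\bmod\mathfrak p$ in all orderings of $F$ if and only if, for some $h\notin\mathfrak p$, it holds at all real zeros of $\mathfrak p$ where $h\ne0$. This can be decided by computing a dimension [6].
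- **(F2)** Nonzero elements $c_1,\dots,c_l$ of a field fail to be positive in a common ordering exactly when $-1=\sum_{\nu\in\{0,1\}^l}s_\nu c^\nu$ for some sums of squares $s_\nu$. In transcendence degree $d$ over a real closed field, every sum of squares is a sum of $2^d$ squares (Pfister) [19].
- **(F3)** Consider a henselian field of residue characteristic zero. Every subfield of its valuation ring extends to a field of representatives of the residue field. It has no proper immediate algebraic extension. Its maximal ideal consists of infinitesimals in every ordering [13].
- **(F4)** An ordering of a valued field extends to the henselization if all elements of the maximal ideal have absolute value below $1$. A valued field of rank one is dense in its henselization [13].
- **(F5)** (Ax–Kochen–Ershov; see [16, Theorems 1.2 and 1.4].) Let $E\subseteq E^*$ be valued fields, with $E$ henselian of residue characteristic zero. If the value group and residue field of $E$ are existentially closed in those of $E^*$, then $E$ is existentially closed in $E^*$.
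- **(F6)** Real closed fields with a nontrivial convex valuation eliminate quantifiers in terms of signs of polynomials and comparisons of their valuations [10].

Write the negation of $C$ as a disjunction of systems $\{P_i=0,\ Q_j>0\}$. By (F2), $q$ is a solution exactly when the following holds for each system: some $P_i(q)\ne0$, or some $Q_j(q)=0$, or the $Q_j(q)$ satisfy an identity as in (F2).

Let $\theta_{C,N}(q)$ be this existential formula, with each $s_\nu$ a sum of $N$ squares. In any field, the solutions are the vectors that satisfy $\theta_{C,N}$ for some $N$. In algebraic extensions of $F$, the value $N=2^d$ suffices.

### 4.1. The local–global principle

*Proof of Theorem 4.* We may assume that $F$ has an ordering. Let $\varphi$ be the existential sentence stating that some $m$ linearly independent vectors satisfy $\theta_{C,2^d}$. It holds in every divisorial henselization.

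**Step 1: $C$ is full over the henselization $F_v^h$ at every rank-one valuation $v$.**

Let $\Gamma\subseteq\mathbb R$ and $k_v$ be the value group and residue field of $v$. Take a finite set $I\subset F^\times$. By resolution of singularities [14], $F$ has a smooth projective model on which the elements of $I$ are morphisms to $\mathbb P^1$, with zeros and poles in a simple normal crossings divisor.

The local ring at the center of $v$ then has regular parameters $z_1,\dots,z_c$, $c\ge1$, such that each element of $I$ is a unit times $z^a$ with $a\in\mathbb N^c$ or $-a\in\mathbb N^c$. Its residue field $\kappa_I$ is a subfield of $k_v$. If $\Gamma$ is discrete with positive generator $v(t)$, we use only sets $I$ containing $t$. In that case $t$ is a unit times one of the parameters, which we number last.

Let $w_I:F^\times\to\mathbb Z^c$ be the lexicographic valuation that takes successive orders of vanishing along $z_1,\dots,z_c$. Its residue field is $\kappa_I$. It refines the divisorial valuation $\operatorname{ord}_{z_1}$, so its henselization $E_I$ contains a divisorial henselization and satisfies $\varphi$.

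Choose an ultrafilter $\mathcal U$ containing all the sets $\{I:I\supseteq I_0\}$. The ultraproduct $E^*$ of the $E_I$ is henselian and satisfies $\varphi$. On $I$ the valuations $w_I$ and $v$ have the same sign. Hence the valuation of $E^*$ extends $v$, and $F_v^h\subseteq E^*$. By (F5), it remains to check that the residue field and value group are existentially closed.

The residue field of $E^*$ is the ultraproduct of the $\kappa_I$. It lies between $k_v$ and the ultrapower $k_v^{\mathcal U}$, so $k_v$ is existentially closed in it.

Let $\Gamma^*$ be the value group of $E^*$. If $\Gamma$ is discrete, $\Gamma^*$ embeds in the ultraproduct of the lexicographic groups $\mathbb Q^{c-1}\times\mathbb Z$. This is a $\mathbb Z$-group with least positive element $v(t)$, hence an elementary extension of $\Gamma$ by Presburger's theorem.

Suppose $\Gamma$ is dense. The maps $a\mapsto\sum a_iv(z_i)$ give a group homomorphism $\Gamma^*\to\Gamma^{\mathcal U}$ that is the diagonal map on $\Gamma$. Thus $\Gamma$ is a pure subgroup of $\Gamma^*$. Consider finitely many linear equations and strict inequalities over $\Gamma$ that are solvable in $\Gamma^*$. By purity and the Smith normal form, the equations have general solution $\gamma+Z\zeta$, where $\gamma$ has entries in $\Gamma$ and $Z$ is an integer matrix. The resulting strict inequalities on $\zeta$ are solvable in $\mathbb R$ by Fourier–Motzkin elimination, and in $\Gamma$ by density. This completes Step 1.

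**Step 2: local solutions with bounded error.**

Call $q$ *deep* at an ordering if all the vectors $q\pm e_i$ satisfy $C$ there. Then $q+y$ satisfies $C$ whenever $|y|\le1$. If $C$ is full over a field, some vector is deep at all of its orderings. To see this, write each of the vectors $\pm e_i$ as a difference of two solutions, and add up the subtracted ones.

We claim that for every ordering $\alpha$ of $F$ there are a nonzero sum of squares $s\in F$, a vector $p\in F^m$ and an integer $b$ such that:

- (a) $s<1/2$ at $\alpha$;
- (b) $p$ is deep at every ordering where $s<1$;
- (c) at every ordering, $p$ satisfies $C$ or $|p|\le b$.

Suppose first that $\alpha$ is Archimedean. The cone has interior points over the real closure, so some $p\in\mathbb Q^m$ is deep at $\alpha$. Deepness of $p$ depends only on the signs of finitely many elements $c_j\in F^\times$. Take $s=\frac14+\sum_j(c_j/r_j-1)^2$, where $r_j$ is a rational number close to $c_j$ at $\alpha$.

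Suppose now that $\alpha$ is not Archimedean. The convex hull of $\mathbb Z$ is a proper valuation ring of finite rank. Let $v$ be its rank-one coarsening. The maximal ideal $\mathfrak m_v$ consists of infinitesimals at $\alpha$.

By Step 1, some $q'$ is deep at all orderings of $F_v^h$. Choose $q\in F^m$ such that the entries of $q-2q'$ have positive valuation. By (F3), $q$ is also deep at all these orderings. By (F4), at each ordering of $F$ where $q$ is not deep, some $c\in\mathfrak m_v$ has $c^2\ge1$. Finitely many such $c$ suffice by compactness. Hence there is a nonzero sum of squares $s_0\in\mathfrak m_v$ such that $q$ is deep wherever $s_0<1$.

Since $v$ has rank one, $u=s_0^{\,l}(1+\sum q_i^2)$ belongs to $\mathfrak m_v$ for large $l$. Put
$$s=s_0+u,\qquad p=q/u.$$
Property (a) holds because $s\in\mathfrak m_v$. If $s<1$, then $q$ is deep and $0<u<1$, which gives (b). Finally, $p$ satisfies $C$ where $s_0<1$, and $|p|\le m$ where $s_0\ge1$. This gives (c).

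**Step 3: gluing.**

By compactness there are finitely many such triples $(s_i,p_i,b_i)$ for which the sets $\{s_i<1/2\}$ cover all orderings. Choose $l$ with $2^l\ge1+\sum b_i$, and put
$$q=\sum_i s_i^{-l}p_i.$$
Fix an ordering and an index $i$ with $s_i<1/2$. The $i$th term still satisfies $C$ after any perturbation of norm at most $2^l$. If the $j$th term does not satisfy $C$, then $s_j\ge1$ by (b), so its norm is at most $b_j$ by (c). Thus $q$ is deep at every ordering. Each $e_i=(q+e_i)-q$ therefore lies in the span of $C[F]$. ∎

### 4.2. Computing the span of the solutions

Call a field extension $k\subseteq k^*$ *conservative* if, for every cone $D$ over $k$, each linear form over $k$ that vanishes on $D[k]$ also vanishes on $D[k^*]$.

**Lemma 6.** *If $k\subseteq k^*$ is conservative, so is $k((t))\subseteq k^*((t))$.*

*Proof.* Put $E=k((t))$ and $O=k[[t]]$, and define $E^*,O^*$ in the same way. Let $C$ be a cone over $E$.

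For a real closed field $R\supseteq k$, the substitutions $t\mapsto\pm\tau$ give two embeddings $\iota_\pm$ of $E$ in the real closed field of Puiseux series in $\tau$ over $R$. Every ordering of $E$ arises in this way. Define the *residual cone* $D\subseteq R^m$ as follows: $y\in D$ if, for both signs, some vector satisfying $\iota_\pm C$ has residue $y$. This is a convex cone.

It is defined by one quantifier-free formula over $k$, independent of $R$. Indeed, by (F6), membership depends on the signs and orders of finitely many series $\sum_jP_j(y)(\pm\tau)^j$, where the $P_j\in k[y]$ have bounded degree. Finitely many of the $P_j$ span the others. So the signs of finitely many $P_j(y)$ determine the sign and order of each series.

The residual cone has two properties.

- (i) If $q\in C[E^*]\cap(O^*)^m$, then $q(0)\in D[k^*]$. To see this, apply $\iota_\pm$ with $R$ a real closure of $k^*$.
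- (ii) If $D$ is full over $k$, then $C$ is full over $E$. Let $y_1,\dots,y_m\in D[k]$ be a basis. For each $\iota_\pm$, choose lifts $q_i$ of the $y_i$ satisfying $\iota_\pm C$. The coordinates of $y_j+\sum_iy_i$ in the basis $(q_i)$ have residues $1$ or $2$, so they are positive. The $m$ independent vectors $y_j+\sum_iy_i$ thus lie in $C[E]$.

We show by induction on $m$ that $C[E^*]$ lies in the $E^*$-span of $C[E]$. This is clear if $C$ is full over $E$, so assume it is not.

Express $C$ in a basis of any lattice $L\subset E^m$. By (ii), a nonzero linear form on $L/tL$ vanishes on the solutions over $k$ of the residual cone. It also vanishes on those over $k^*$, since the extension is conservative. Its kernel is a sublattice $L'\subsetneq L$, and by (i),
$$C[E^*]\cap O^*L\subseteq O^*L'.$$
Starting from $L_0=O^m$, we obtain lattices $L_0\supsetneq L_1\supsetneq\cdots$ such that every solution in $(O^*)^m$ lies in all the $O^*L_i$.

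The dual lattices $L_i^\vee$ increase strictly, so their union $U$ lies in no $t^{-j}O^m$. Hence none of the decreasing submodules $O^m\cap t^jU$ is contained in $tO^m$. Since $O$ is complete, Chevalley's lemma [23, Chapter VIII] shows that they have a common element $\ell\ne0$.

If $q$ lies in every $O^*L_i$, then $\ell(q)\in t^jO^*$ for all $j$, so $\ell(q)=0$. Every solution can be moved into $(O^*)^m$ by an even power of $t$. Thus $C[E^*]$ lies in the hyperplane $\ker\ell$, which is defined over $E$. Restrict $C$ to this hyperplane and apply the induction hypothesis. ∎

*Proof of Theorem 5.* We use induction on $d$. It suffices to give a terminating procedure that either finds a basis of $F^m$ in $C[F]$, or finds a finite extension $F'$ and a nonzero linear form $\ell$ over $F'$ vanishing on $C[F]$. In the second case we restrict $C$ to the proper subspace $F^m\cap\ker\ell$ and repeat.

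We run three searches in parallel.

1. Search for a basis of solutions. Candidates can be tested by (F1).
2. Search for $F'$ and $\ell\neq0$ such that $C\subseteq\ker\ell$ over some real closure of $F'$. Candidates can be tested by quantifier elimination and (F1).
3. Search for $F'$, $\ell\ne0$, a divisorial valuation of $F'$ with uniformizer $t$ and residue field $k$, and a formal proof of
$$\forall q\ \big(\theta_{C,2^d}(q)\Rightarrow\ell(q)=0\big)\tag{1}$$
from the theory $\mathsf T$ below.

The theory $\mathsf T$ has constants for the elements of $F'$. It describes henselian valued extensions of $F'$ whose value group is a $\mathbb Z$-group with least positive element $v(t)$, and whose residue field is a conservative extension of $k$. The last condition is the list of sentences
$$\forall y\ \big(\theta_{D,N}(y)\Rightarrow\lambda(y)=0\big)$$
about the residue field, where $D$ is a cone over $k$, $N\ge1$, and $\lambda$ is a linear form vanishing on $D[k]$. By the induction hypothesis this list can be enumerated effectively. Hence so can the proofs from $\mathsf T$. For $d=0$ the third search is empty.

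Each search gives a correct answer when it succeeds. For the third, this is because the henselization of $F'$ is a model of $\mathsf T$.

To prove termination, suppose that $C$ is not full over $F$. If it is not full over some real closure, the second search succeeds. Otherwise, Theorem 4 gives a divisorial henselization $H$ and a nonzero form $\ell$ over $H$ that vanishes on $C[H]$. Let $F'\subseteq H$ be generated over $F$ by the entries of $\ell$. Its henselization is $H$.

By (F3), we can identify $H$ with $k(t)^h\subseteq k((t))$. By (F5), applied to each formula $\theta_{C,N}$, the form $\ell$ vanishes on $C[k((t))]$.

Let $E^*$ be any model of $\mathsf T$. It contains $H$, and $k$ extends to a field of representatives $k^*$ of its residue field. If (1) failed in $E^*$, it would fail in $k^*(t)^h$ by (F5), and hence in $k^*((t))$. This contradicts Lemma 6. So (1) holds in every model of $\mathsf T$. By Gödel's completeness theorem it has a proof, and the third search succeeds. ∎

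## 5. From function fields to polynomials

### 5.1. Facial reduction over the polynomial ring

Let $C(x)\subseteq\mathbb R^m$, $x\in\Omega$, be a semialgebraic family of convex cones containing $0$, not necessarily closed. Let $\mathcal C$ be the set of its selections in $A^m$. Every polynomial is a difference of squares, so $M_C=\mathcal C-\mathcal C$ is an $A$-module.

**Theorem 7.** *One can compute finitely many elements of $\mathcal C$ that generate $M_C$.*

For a semialgebraic family of convex sets $D(x)$, define its *lower limit*
$$D^-(x)=\{y:\operatorname{dist}(y,D(x'))\to0\text{ as }x'\to x\text{ in }\Omega\},$$
where $x'=x$ is allowed. This is a computable semialgebraic family of closed convex sets. Every continuous selection of $D$ is a selection of $D^-$. In the other direction we have:

$(\star)$ *If $y\in\operatorname{int}D^-(x)$, then a fixed ball around $y$ lies in $D(x')$ for all $x'\in\Omega$ near $x$.*

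Indeed, surround $y$ by a simplex with vertices in $D^-(x)$, and approximate the vertices by points of $D(x')$.

*Proof of Theorem 7.* Let $M\supseteq M_C$ be the module generated by the columns of a matrix $H\in A^{m\times r}$. Put $D(x)=\{y:H(x)y\in C(x)\}$, and set $D^-(x)=\mathbb R^r$ for $x\notin\Omega$. Since $\mathcal C\subseteq M$, we have $M_D=H^{-1}(M_C)$, and so $A^r/M_D\cong M/M_C$.

Let $\mathfrak p$ be a prime ideal of $A$ and let $F=\operatorname{Frac}(A/\mathfrak p)$. Substituting $x\bmod\mathfrak p$ in a formula for $D^-$ gives a cone over $F$. Theorem 5 computes the span $W$ of its solutions. Using Gröbner bases, we can then compute the *reduction of $M$ at $\mathfrak p$*,
$$M'=\{Hq:\ q\in A^r,\ q\bmod\mathfrak p\in W\}.$$
A selection of $D$ in $A^r$ is a selection of $D^-$, so its class modulo $\mathfrak p$ is a solution by (F1). Therefore $M_C\subseteq M'\subseteq M$.

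**Claim.** *If $\mathfrak p$ is a minimal prime of the support of $M/M_C$, then $(M/M')_{\mathfrak p}\ne0$.*

This localization is $F^r/W$, so suppose that $W=F^r$. Take a basis of solutions $y_j$. The vectors $y_j+\sum_iy_i$ form a basis and lie in the interior of the cone in every ordering. Clearing denominators by squares gives $q_1,\dots,q_r\in A^r$, independent modulo $\mathfrak p$.

Let $g$ be the sum of the squares of a set of generators of $\mathfrak p$. By (F1) and the minimality of $\mathfrak p$, there are $h\notin\mathfrak p$ and $e\ge1$ such that
$$q_j(x)\in\operatorname{int}D^-(x)\ \text{ whenever }g(x)=0\ne h(x),\qquad h\,\mathfrak p^eA^r\subseteq M_D.$$

Fix $q=q_j$. Since $h^2g^eq\in M_D$, there is $s\in A^r$ such that both $s$ and $s+h^2g^eq$ are selections of $D$. Let $\Sigma$ be the closure of $\{x\in\Omega:q(x)\notin D(x)\}$. By $(\star)$, $g=0$ implies $h=0$ on $\Sigma$. The Łojasiewicz inequality [6] gives positive integers $N,c$ with $h^{2N}\le cg^e$ on $\Sigma$.

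It follows that $cs+h^{2N+2}q$ is a selection of $D$. Outside $\Sigma$, both summands lie in $D(x)$. On $\Sigma$, it equals $c(s+\lambda h^2g^eq)$ for some $\lambda(x)\in[0,1]$.

Hence $h^{2N+2}q_j\in M_D$ for each $j$, with $N$ depending on $j$. These vectors span $F^r$ modulo $\mathfrak p$. Nakayama's lemma gives $(A^r/M_D)_{\mathfrak p}=0$, a contradiction. The claim is proved.

If $M\ne M_C$, add up the lengths of $M/M_C$ at the finitely many primes of largest dimension in its support. Reduction at one of these primes lowers the sum, and the dimension drops when the sum reaches zero. So some finite sequence of reductions leads from $A^m$ to $M_C$.

The algorithm enumerates all finite sequences of primes and the resulting modules, each of which contains $M_C$. In parallel, it enumerates the elements of $\mathcal C$ by Tarski's decision procedure. It stops when the elements found so far generate one of these modules. This eventually happens because $A$ is Noetherian. ∎

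### 5.2. Polynomial selections and exact side information

*Proof of Theorem 1.* The selections of degree at most $e$ form a semialgebraic set defined over $\mathbb R_0$. Those in $A^m$ are therefore dense in it. So it suffices to decide existence and prove part 1 for selections in $A^m$.

Apply Theorem 7 to the cones
$$C(x)=\{0\}\cup\{(y,t):t>0,\ y/t\in K(x)\},$$
and let $(p_i,t_i)\in\mathcal C$, $1\le i\le r$, be the resulting generators. We claim that $K$ has a polynomial selection if and only if the $t_i$ generate the unit ideal of $A$. The latter condition is decidable.

If $p$ is a selection, then $(p,1)\in M_C$, which proves necessity. Conversely, suppose that $\sum v_it_i=1$. Then $T=\sum t_i$ is positive on $\Omega$. For $u\in A$ close enough to $1/T$ on $\Omega$, the polynomials
$$u_i=u+(1-uT)v_i$$
are positive on $\Omega$, and $\sum u_it_i=1$. Thus $p_*=\sum u_ip_i$ is a selection. A suitable $u$ can be found by search.

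Choose a rational $\epsilon>0$ with $\epsilon t_i\le1$ on $\Omega$ for all $i$. Then $s_i=(1-\epsilon t_i)p_*+\epsilon p_i$ is a selection. Let $B$ have columns $(s_i-p_*)/2r$, and let $p_0=p_*+B(1,\dots,1)^T$.

For $y\in[-1,1]^r$, the map $p_0+By$ is a convex combination of $p_*,s_1,\dots,s_r$. This proves part 2. If $p\in A^m$ is a selection, write $(p,1)=\sum a_i(p_i,t_i)$. Then $p-p_*=\epsilon^{-1}\sum a_i(s_i-p_*)$, which proves part 1.

For part 3, put
$$D(x)=\{y:p_0(x)+B(x)y\in K(x)\},\qquad K^*(x)=\overline{p_0(x)+B(x)D^-(x)}.\tag{2}$$
By part 1, polynomial selections of $K$ are selections of $K^*$, and so are their limits.

Conversely, let $f$ be a continuous selection of $K^*$ and let $\varepsilon>0$. The convex set $D^-(x)$ contains a cube, so it is the closure of its interior. For each $x$, choose $y_x\in\operatorname{int}D^-(x)$ such that $|p_0+By_x-f|<\varepsilon$ at $x$. On a neighborhood of $x$ this inequality persists, and by $(\star)$ a fixed ball around $y_x$ stays in $D$.

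A finite partition of unity now gives a continuous map $q$ and $\delta>0$ such that $|p_0+Bq-f|<\varepsilon$ on $\Omega$, and the $\delta$-ball around $q(x)$ lies in $D(x)$ for all $x$. Replacing $q$ by a close polynomial approximation gives a polynomial selection within $\varepsilon$ of $f$. ∎

*Proof of Theorem 2.* Replace the convex constraint $K(x)$ by
$$\bigcap_{g\in G}\rho(g)^{-1}K(\sigma(g)x).\tag{3}$$
This does not change the set of symmetric selections. The averaging operator $f\mapsto|G|^{-1}\sum_g\rho(g)^{-1}f\circ\sigma(g)$ now maps selections to symmetric selections. It is continuous, fixes symmetric maps, and preserves polynomials and $C^1$ maps. Part 1 therefore follows from Theorem 1. If there is no polynomial selection, we take $K^*$ and all the $\mathcal F_d$ to be empty.

For part 2 we use [15, Theorem 1.5 and Lemma 2.1]. It states that a family of closed convex sets over a compact set has a $C^1$ selection exactly when all fibers of its bundle of 1-jets remain nonempty after a fixed number of Glaeser refinements. Each refinement is a first-order operation on a fixed number of points, and both numbers are explicit in the dimensions. Existence of a $C^1$ selection is thus a first-order condition, uniformly in parameters.

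Add the condition $f(a)=b$ to $S$, with $(a,b)$ as parameters, and apply (3). Quantifier elimination then computes the set of pairs $(a,f(a))$, where $a\in\Omega$ and $f$ is a $C^1$ field satisfying $S$. By part 1, $S$ is exactly imposable if and only if this set lies in the graph of $K^*$. That inclusion is decidable.

For part 3, take $D$ from (2), and let $\Delta$ be the closure of
$$\{(x,a):x\in\Omega,\ \langle a,y\rangle\le1\text{ for all }y\in D(x)\}.$$
It is compact because every $D(x)$ contains $[-1,1]^r$. By the bipolar theorem and continuity, a polynomial map $q$ is a selection of $D$ exactly when $1-\langle a,q(x)\rangle\ge0$ on $\Delta$.

Write $\Delta$ as a finite union of basic closed sets [6], and include a ball constraint in each description. Consider the maps $q$ of degree at most $d$ for which the inequality has a degree-$d$ sum of squares certificate on every piece. Let $\mathcal F_d$ consist of the averages of the corresponding fields $p_0+Bq$. These fields satisfy $S$.

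If $q$ is any polynomial selection of $D$ and $0<\lambda<1$, then $1-\langle a,\lambda q(x)\rangle\ge1-\lambda>0$ on $\Delta$. By Putinar's theorem [20], $\lambda q$ has the required certificates for large $d$. Letting $\lambda\to1$ proves density. ∎

## 6. Side information that involves derivatives

We encode a Diophantine equation in conditions on disjoint subsets of a box. The Zariski closures of these subsets meet outside the box, so the conditions interact for polynomials but not for smooth functions.

*Proof of Theorem 3.* By the negative solution of Hilbert's tenth problem [18], there is an integer polynomial $Q(e,\alpha)$ for which it is undecidable, given $e\in\mathbb N$, whether $Q(e,\cdot)$ has a zero in $\mathbb N^d$. Call $e$ *good* if it has one. All dimensions below are independent of $e$.

**Step 1: a linear system.**

The operator $Q(e,\xi_1\partial_1,\dots,\xi_d\partial_d)$ multiplies $\xi^\alpha$ by $Q(e,\alpha)$. If $e$ is good, it annihilates a polynomial $U_1$ with $U_1(1,\dots,1)=1$. Otherwise it annihilates no nonzero polynomial.

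A relation $U'=\partial_iU$ holds exactly when some $U''$ satisfies
$$U=\xi_iU'-U'',\qquad \partial_iU''=\xi_i\,\partial_iU'.$$
So the equation for $U_1$ is equivalent to a system in polynomials $U_1,\dots,U_r$ whose equations have one of the two forms
$$\textstyle\sum_ja_j(\xi)U_j=0,\qquad \sum_ja_j(\xi)\,\partial_iU_j=0.$$

**Step 2: one unknown function.**

Use variables $y=(s,\xi,\eta)\in\mathbb R^r\times\mathbb R^d\times\mathbb R$. For an equation with coefficient vector $a$, consider the set of all points $(\lambda a(\xi),\xi,\eta)$. On it, require $\partial_\eta V=0$ if the equation has the first form, and $\partial_{\xi_i}V=0$ if it has the second. Also require $\partial_{s_1}V=0$ on $\{\eta=0\}$.

If $(U_j)$ solves the system, then $V=\eta\sum s_jU_j$ meets these conditions. Conversely, let a polynomial $V$ meet them. Differentiating in $\lambda$ at $0$ shows that
$$U_j(\xi)=\partial_{s_j}V(0,\xi,1)-\partial_{s_j}V(0,\xi,0)$$
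solves the system. Moreover $U_1(1,\dots,1)=\partial_{s_1}V(y^0)$, where $y^0$ is the point with $s=0$ and all other coordinates equal to $1$.

Next, double the variables to $(y,y')$. Replace each condition "$\partial_jV=0$ on $Z$" by the two conditions $\partial_{y_j}V=0$ and $\partial_{y'_j}V=0$ on $\{(y,y):y\in Z\}$. New solutions restrict to old ones on the diagonal, and an old solution $V$ gives the new solution $V((y+y')/2)$.

Rename the doubled variables $y\in\mathbb R^\nu$ and the doubled base point $y^0$. Let $\Lambda$ be the line through $y^0$ along which the two copies of $s_1$ vary together. It is parametrized by $y_1=s_1$. We have obtained conditions
$$\partial_{j_k}V=0\ \text{ on }Z_k,\qquad k=1,\dots,l,\tag{4}$$
with the following properties.

- Each $Z_k$ is the Zariski closure of the image of a polynomial map, and this image contains the origin.
- There is a linear form $g_k$ that vanishes on $Z_k$ and has $\partial_{j_k}g_k=1$. It is the difference of the two copies of a variable.
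- If $e$ is good, some polynomial solution $V_*$ equals $y_1$ on $\Lambda$.
- If $e$ is not good, every polynomial solution has zero derivative along $\Lambda$ at $y^0$.

**Step 3: separating the conditions.**

Let $\Omega=[-2,2]^\nu\times[1,2]\times[0,2l]$, with coordinates $(y,z,w)$. Put $Z_0=\Lambda$, and define the pairwise disjoint sets
$$S_k=\{(y,z,w)\in\Omega:\ y\in Z_k,\ w=kz\},\qquad k=0,\dots,l.$$
Impose
$$\partial_zV=0\ \text{ on }S_0,\qquad \partial_{j_k}V=0\ \text{ on }S_k\quad(1\le k\le l).\tag{5}$$
Let $\mathcal A$ be the algebra of polynomial solutions of (5). Choose smooth functions $\chi_k(z,w)$ on $\Omega$ with disjoint supports, such that $\chi_k=1$ near $\{w=kz\}$. We show that $\mathcal A$ is $C^1$-dense among the $C^2$ solutions of (5) if and only if $e$ is good.

Suppose $e$ is not good, and let $V\in\mathcal A$. By Zariski density, the $k$th condition holds on the whole set $\{y\in Z_k,\ w=kz\}$. Hence $V(\cdot,0,0)$ solves (4) and agrees with $V(\cdot,1,0)$ on $\Lambda$. So $V$ has zero derivative along $\Lambda$ at $(y^0,1,0)$. The smooth solution $\chi_0y_1$ has derivative $1$ there, and density fails.

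Suppose $e$ is good. Put $P_k=\prod_{i\ne k}(w-iz)^2$, where $0\le i\le l$. Let $\Phi$ be a polynomial whose zero set in $\Omega$ is $\bigcup S_k$. The algebra $\mathcal A$ contains $V_*$. For every polynomial $W$ and every affine function $b$ vanishing on $S_0$, it also contains
$$\Phi^2W,\qquad P_0\,b\,W,\qquad P_k(W-g_k\partial_{j_k}W)\quad(k\ge1).\tag{6}$$

Let $V$ be a $C^2$ solution, and let $\overline{\mathcal A}$ be the $C^1$ closure of $\mathcal A$. On $S_0$ we have $V=\phi(y_1)$ for some $\phi\in C^2(\mathbb R)$. Subtracting $\phi(V_*)\in\overline{\mathcal A}$, we may assume that $V=0$ on $S_0$.

By Hadamard's lemma, $\chi_0V/P_0=\sum b_iW_i$, where the $b_i$ are affine and vanish on $S_0$, and the $W_i$ are $C^1$. Hence $\chi_0V\in\overline{\mathcal A}$. For $k\ge1$, approximating $\chi_kV/P_k$ by polynomials in $C^2$ gives $\chi_k(V-g_k\partial_{j_k}V)\in\overline{\mathcal A}$. What remains of $V$ is
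$$R=\Big(1-\sum_{k\ge0}\chi_k\Big)V+\sum_{k\ge1}\chi_k\,g_k\,\partial_{j_k}V.$$
This $C^1$ function vanishes on $\bigcup S_k$ together with its gradient. Cutting it off at distance $\delta$, with cutoffs of gradient $O(1/\delta)$, shows that it is a $C^1$ limit of functions vanishing near $\bigcup S_k$. Each of those is $\Phi^2$ times a $C^1$ function. Thus $R\in\overline{\mathcal A}$, and density holds.

**Step 4: the three pairs.**

The components of a gradient or Hamiltonian field are, up to order and sign, the partial derivatives of one function. The dimension $\nu+2$ is even. So (5) is a **Pos** constraint in both cases, and Step 3 proves the first two assertions.

For the third pair, add two coordinates $\beta,\gamma\in[-2,2]$, set to zero on all the $S_k$. Require the component $f_\beta$ to satisfy (5). This is a **Mon** constraint.

Describe $S_0$ by the inequalities $\pm(\beta-y_1\gamma)\ge0$ together with the cubes of its affine defining inequalities. A cube has zero gradient wherever it vanishes. So **Inv** for this description says exactly that $f_\beta=y_1f_\gamma$ on $S_0$.

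If $e$ is not good, Step 3 shows that every admissible polynomial field has $f_\gamma=0$ at $(y^0,1,0)$. The admissible pair $(f_\beta,f_\gamma)=(\chi_0y_1,1)$ is then not approximable.

If $e$ is good, let $f$ be admissible. On $S_0$ we have $(f_\beta,f_\gamma)=(y_1\psi(y_1),\psi(y_1))$ for a continuous function $\psi$ on $\mathbb R$. The pair $(V_*\psi(V_*),\psi(V_*))$ is a uniform limit of admissible polynomial pairs. After subtracting it, both components vanish on $S_0$.

By (6), the elements of $\mathcal A$ that vanish on $S_0$ separate the points of $\Omega\setminus S_0$ and have no common zero there. By the Stone–Weierstrass theorem [21], they approximate both components, and any pair of them is admissible. The other components of $f$ are unconstrained. Hence the list is exactly imposable if and only if $e$ is good. ∎

## 7. Discussion and future research directions

For derivative-free side information, the tolerance allowed in [3] can be removed for precisely the selections of $K^*$. When it can be removed, one change of unknowns $p=p_0+Bq$ suffices, after which the usual sum of squares method applies. This change depends only on the side information and not on the data.

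Theorem 1 is not specific to learning. For example, it decides whether a nonstrict parameter-dependent matrix inequality on a compact set has a polynomial solution. It also decides whether a control-affine polynomial system has a polynomial feedback that meets convex input bounds and a given polynomial Lyapunov or barrier inequality on a compact set.

Three questions remain open.

- Our algorithm is a terminating search, and we give no bound on its running time. It would be useful to bound the degrees of $p_0$ and $B$, and to find a practical method in low dimensions.
- Theorem 3 does not classify every list that involves derivatives. In particular, we do not know whether exact imposability is decidable for **Mon** alone.
- Theorem 1 relies on compactness of $\Omega$. Over an unbounded base, the growth of polynomials creates further obstructions, and we do not know whether the problem stays decidable.
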